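\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{parskip}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{remark*}{Remark}

\newcommand{\sprec}{\overset{\ast}{\prec}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Os}{\mathcal{O}^\ast}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Dmin}{\Delta_{\min}}
\newcommand{\Dmax}{\Delta_{\max}}
\DeclareMathOperator{\sgn}{sgn}

\title{The Optimal Regret of Fair Learning in the Combinatorial Multi-Objective Multi-Armed Bandit Problem}
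\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the optimal Pareto regret of fair learning in the \textit{combinatorial multi-objective multi-armed bandit} (COMO-MAB) problem. For $N$ arms and at most $L$ arms per action, Öner, Karakurt, Eryılmaz and Tekin proved an $O(NL^3\Dmax\Dmin^{-2}\log T)$ regret bound. We require every super Pareto optimal action to receive a $1-\gamma$ fraction of its equal share of the time, except with probability $T^{-\beta+o(1)}$. We identify the smallest coefficient $C_\beta$ of $\log T$ that is compatible with this requirement, and give an anytime algorithm that attains it on every instance. The bounded rewards may be arbitrarily dependent, and the actions may be tied. For binary actions, $C_\beta\le |\U|L/(2\Dmin)$, where $\U$ is the set of arms that lie in no optimal action, and the constant $1/2$ is sharp. An explicit condition on the means tells when $C_\beta=0$, and then our regret is bounded. The same algorithm has regret $O(NL\log T/(\gamma\Dmin))$ in finite time, and we show that the factor $1/\gamma$ is unavoidable.
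\end{abstract}

\section{Introduction}

A learner in the multi-armed bandit (MAB) problem samples one of several unknown reward distributions at each time step. The regret it must pay for learning grows as $\log T$, with a coefficient that was found by \citet{lai}. In the \textit{combinatorial} MAB (C-MAB), an action is a weighted set of arms, and selecting it reveals the reward of each of these arms \citep{gai}. One action therefore carries information about many others.

In the \textit{multi-objective} MAB (MO-MAB), the rewards are vectors \citep{drugan}. There are usually many optimal arms, each of which represents a different compromise between the objectives. A learner that settles on one of them has no further Pareto regret, but it never offers the other compromises. For this reason one also asks the learner to be \textit{fair}, that is, to spread its selections over all optimal arms.

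\citet{oner} joined the two models in COMO-MAB. Their algorithm, COMO-UCB, pursues fairness by drawing uniformly from an optimistic estimate of the \textit{super Pareto front} (SPF). With $D$ objectives and action weights at most $a_{\max}$, their main theorem is
\begin{equation}\label{eq:old}
\E[\Reg(T)]\le \Dmax\Big(\frac{4a_{\max}^2NL^2(L+1)\log(T\sqrt[4]{D})}{\Dmin^2}+N+\frac{\pi^2}{3}NL\Big).
\end{equation}
They gave no lower bound, and they evaluated the resulting selection frequencies by simulation.

This paper replaces \eqref{eq:old} with a bound whose leading term is exact for fair learners. Two effects determine this term. First, a fair learner observes every arm of every SPF action at no cost, so it pays only for the remaining arms. Second, it has to rule out that an SPF action has been overlooked, which a learner concerned only with regret need not do. The evidence required for this is proportional to the fairness exponent $\beta$. The two effects lead to a constant $C_\beta(\nu)$ for each instance $\nu$.

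We propose an algorithm, COMO-EA, that is provably fair and has regret $C_\beta(\nu)\log T+o(\log T)$ on every instance. Its regret is bounded whenever $C_\beta(\nu)=0$. It also satisfies a finite-time bound whose leading term, for a fixed fairness slack $\gamma$, improves that of \eqref{eq:old} by a factor of order $L^2\Dmax/\Dmin$. The main obstacle to having these guarantees together is that the SPF is not stable: a tied action leaves it under an arbitrarily small perturbation, so its membership can never be certified. COMO-EA separates the claims that can be monitored for free, which include all ties, from those that need paid exploration.

Later, we prove three lower bounds. They show that $C_\beta(\nu)$, the constant $1/2$ in our explicit bound on it, and the factor $1/\gamma$ in the finite-time bound cannot be improved. Finally, we revisit the three applications of \citet{oner}.

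\section{Related Work}

For the single-objective C-MAB with dependent arms, \citet{kveton} improved the bound of \citet{gai} to $O(NL\log T/\Dmin)$. They proved that this order is tight on an instance with disjoint actions, which we reuse. Better orders hold under independence or covariance assumptions \citep{combes,degenne}. For uncorrelated Gaussian rewards, \citet{cuvelier} give asymptotically optimal strategies, in which the arms outside the optimal actions already play a special role. Experimental design was applied to semi-bandit regret by \citet{wkj}.

In MO-MAB, the Pareto regret is at most the regret in any one objective \citep{xuklabjan}. Hence the order $NL\log T$ is available from \citet{kveton} if fairness is given up, and we do not claim that order as new. For $L=1$, \citet{guan} obtain $O(N\log T/g^\dagger)$, where $g^\dagger$ is the largest objective-wise gap, by committing to a single arm. The closest work on fairness is \citet{xu}, which also treats $L=1$. It measures the divergence of the selection frequencies from the uniform law on the Pareto set, and proves matching orders $\log T/T$, together with logarithmic regret, when that set is stable. It also shows that unstable instances are harder. We use a different, tail-probability notion of fairness, and obtain the exact regret constant for every action set without assuming stability. Benefits of having several good arms have been studied in linear bandits by \citet{ann}.

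Our constant is a fairness-weighted version of the program of \citet{graves}. Without fairness, programs of this kind are attained by \citet{ls}, \citet{dong} and \citet{wf}, who assume a unique optimal action and a regular model. Bounded regret in structured bandits is studied by \citet{lm} and \citet{jun}. We borrow the pattern of a pilot sample, a cheapest test and a fallback from \citet{ls} and \citet{dong}. Our test is a discretized form of the universal test of \citet{hoeffding}, Lemma~\ref{lem:design} is a weighted form of the argument of \citet{kw}, and elimination of dominated arms appears in \citet{auer}. The contributions of this paper are the exact trade-off between fairness and regret, and its attainment together with bounded regret and a finite-time guarantee, ties included.

\section{Problem Description}

We use the model of \citet{oner}. An \textit{instance} is a probability measure $\nu$ on $[0,1]^{N\times D}$. At each time step an independent array $X\sim\nu$ is drawn, where $X_i^{(j)}$ is the reward of arm $i$ in objective $j$. Nothing is assumed about the dependence among its entries.

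The action set $\A$ is a finite set of nonzero vectors in $[0,\infty)^N$. Let $S_a=\{i:a_i>0\}$ and $L=\max_a|S_a|$, and assume that every arm lies in some $S_a$. Selecting $a$ earns $\sum_ia_iX_i$ and reveals $(X_i)_{i\in S_a}$, whose law is denoted by $\nu_a$. The mean vectors of arm $i$ and action $a$ are $\mu_i(\nu)$ and $\mu_a(\nu)=\sum_ia_i\mu_i(\nu)$. We omit the argument $\nu$ for the true instance.

\begin{defn}[SPF and gaps]
Write $x\preceq y$ if $x^{(j)}\le y^{(j)}$ for all $j$, and $x\sprec y$ if all these inequalities are strict. Action $b$ \emph{super-dominates} $a$ if $\mu_a\sprec\mu_b$. The SPF $\Os=\Os(\nu)$ consists of the actions that no action super-dominates. The Pareto suboptimality gap of $a$ is
\begin{equation}\label{eq:gap}
\Delta_a=\max_{b\in\A}\min_{j}\big(\mu_b^{(j)}-\mu_a^{(j)}\big).
\end{equation}
\end{defn}

This is the least amount that must be added to every entry of $\mu_a$ for it not to be super-dominated. We have $\Delta_a=0$ exactly when $a\in\Os$, and every maximizer $b$ in \eqref{eq:gap} lies in $\Os$. If $T_a(T)$ counts the selections of $a$ in the first $T$ steps, the regret is $\Reg(T)=\sum_a\Delta_aT_a(T)$. The smallest and largest positive gaps are $\Dmin$ and $\Dmax$. When $\Os=\A$ the regret is zero, and only the statements on fairness have content. We set $B=\max_a\|a\|_1$ and $\kappa=N\max_a\|a\|_2^2$, so that
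\begin{equation}\label{eq:scales}
\Dmax\le B,\qquad B^2\le L\kappa/N\le\kappa\le a_{\max}^2NL.
\end{equation}

\begin{defn}[Fairness]
Let $\beta\in(0,1]$ and $\gamma\in(0,1)$. An algorithm is \emph{consistent} if $\E[\Reg(T)]\le T^{o(1)}$ on every instance. It is \emph{$(\beta,\gamma)$-fair} if, on every instance and for every $a\in\Os$,
\[
\Pr\big(T_a(T)<(1-\gamma)T/|\Os|\big)\le T^{-\beta+o(1)}.
\]
\end{defn}

Call an instance $\lambda$ \textit{hidden} if $\lambda_a=\nu_a$ for all $a\in\Os$ and $\KL(\nu_a\|\lambda_a)<\infty$ for all $a\in\A$. Under a hidden instance the members of $\Os$ do not super-dominate each other, so
\begin{equation}\label{eq:hidden}
\Os(\lambda)\ne\Os\iff\Os(\lambda)\not\subseteq\Os .
\end{equation}

\begin{defn}[Fair regret constant]
Let $\K$ be the set of hidden instances with $\Os(\lambda)\neq\Os$. For $\lambda\in\K$, let $p(\lambda)=1$ if $\Os\not\subseteq\Os(\lambda)$, and $p(\lambda)=\beta$ otherwise. Define
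\begin{equation}\label{eq:C}
C_\beta(\nu)=\inf\Big\{\sum_{a\notin\Os}\eta_a\Delta_a:\ \eta\ge0,\ \sum_{a\notin\Os}\eta_a\KL(\nu_a\|\lambda_a)\ge p(\lambda)\ \text{ for all }\lambda\in\K\Big\}.
\end{equation}
\end{defn}

Thus an alternative that removes an action from the SPF has price $1$, and one that only adds actions has price $\beta$.

Let $\U$ be the set of \textit{uncovered} arms, which lie in no action of $\Os$, and let $b_\U$ be the restriction of $b$ to $\U$. Let $\mu_b^+$ be the mean of $b$ after all rewards of the uncovered arms are replaced by $1$. For a hidden $\lambda$ and $\theta\in(0,1)$, let $\lambda^\theta$ be the law obtained by drawing from $\lambda$ and making this replacement with probability $\theta$. Since $\lambda^\theta\ge(1-\theta)\lambda$, the instance $\lambda^\theta$ is hidden and
\begin{equation}\label{eq:mix}
\mu_b(\lambda^\theta)=(1-\theta)\mu_b(\lambda)+\theta\mu_b^+,\qquad
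\KL(\nu_a\|\lambda_a^\theta)\le\KL(\nu_a\|\lambda_a)+\log\tfrac1{1-\theta}.
\end{equation}

\section{The Combinatorial Multi-Objective Eliminate-and-Audit Algorithm}

The pseudocode of COMO-EA is given in Algorithm~\ref{alg}. The algorithm runs in \textit{cycles}. A cycle of \textit{level} $h$ spends its first $h$ iterations on learning a candidate set $\Oc$ and a table of signs $\sigma$. In later iterations, which we call \textit{frozen}, the state $(\Oc,\sigma)$ is fixed. It is checked by \textit{phases}, which select only candidates, and by \textit{audits}, which may select any action. A failed check ends the cycle. We put $c_s=\log(s^22^s)$.

\begin{algorithm}[h]
\caption{COMO-EA$(\beta,\gamma)$}\label{alg}
\begin{algorithmic}
\STATE $h=h_1:=\lceil2\log(2ND)\rceil$
\LOOP
\STATE Start a cycle with $\Oc=\A$ and $z=0$
\FOR{$s=1,2,\ldots$ until the cycle ends}
\IF{$s>h$, $z<c_s$ and the state is not conclusive}
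\STATE $\ell=c_s-z+\sqrt s$; \ $z=z+\ell$
\STATE Run an audit of size $\ell$, and end the cycle if it fails
\ENDIF
\STATE Run phase $s$ on $\Oc$ and obtain the table $\hat\sigma$
\STATE If $s<h$: remove from $\Oc$ every $a$ such that $\hat\sigma$ flags $(a,b)$ for some $b\in\Oc$
\STATE If $s=h$: set $\sigma=\hat\sigma$; end the cycle if $\sigma$ flags a pair in $\Oc\times\Oc$ or $h<2\log(2|\A|)$
\STATE If $s>h$ and $\hat\sigma\ne\sigma$: end the cycle
\ENDFOR
\STATE $h=2s$, where $s$ is the iteration in which the cycle ended
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\textbf{Sign tables.} Let $\V=\bigcup_{a\in\Oc}S_a$. For $a\in\Oc$, $b\in\A$ and an objective $j$, define
\[
\phi_{abj}=\sum_{i\in\V}b_i\mu_i^{(j)}+\sum_{i\notin\V}b_i-\mu_a^{(j)} .
\]
This quantity depends only on arms that the candidates reveal. It is at least $\mu_b^{(j)}-\mu_a^{(j)}$, with equality for $b\in\Oc$. A table $\sigma$ with entries in $\{-1,0,1\}$ is a guess of $\sgn\phi$. We use three terms.
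\begin{itemize}
\item The table \textit{flags} $(a,b)$ if $\sigma_{abj}=1$ for all $j$.
\item The table is \textit{separated} if for all distinct $a,b\in\Oc$ there is a $j$ with $\sigma_{abj}=-1$.
\item The state is \textit{conclusive} if no pair is flagged and each $b\notin\Oc$ has an $a\in\Oc$ with the following property. For every $j$, either $\sigma_{abj}=-1$, or $\sigma_{abj}=0$ and a value $X_i^{(j)}<1$ has been observed at some earlier time for an arm $i\in S_b\setminus\V$.
\end{itemize}
A conclusive state stays conclusive. If $\sigma=\sgn\phi$ and the state is conclusive, then almost surely every $b\notin\Oc$ is super-dominated, and so $\Os\subseteq\Oc$.

\textbf{Phases.} Phase $s$ first selects the actions of $\Oc$ in round-robin order for $n_s=N2^s$ steps. If $s>h$ and $\sigma$ is separated, the phase is \textit{plain} and ends here. Otherwise it selects each $a\in\Oc$ another $\lceil\gamma n_s\pi_a\rceil$ times. Here $\pi$ is a distribution on $\Oc$ with at most $N+1$ atoms such that
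\begin{equation}\label{eq:pi}
\sum_{i\in S_a}\frac1{\pi(i)}\le N\quad\text{for all }a\in\Oc,\qquad\text{where }\pi(i):=\sum_{a:\,i\in S_a}\pi_a.
\end{equation}
It exists by Lemma~\ref{lem:design} below. A phase lasts at most $(1+\gamma)n_s+N+1\le3n_s$ steps.

Let $m_i$ be the number of observations of arm $i\in\V$ in this phase, and compute $\hat\phi$ from their sample means. With $u=\max\{h,s\}$, put $\omega_b=\sum_{i\in\V}b_i\sqrt{u/m_i}$. The phase returns $\hat\sigma_{abj}=\sgn\hat\phi_{abj}$ if $|\hat\phi_{abj}|>\omega_a+\omega_b$, and $\hat\sigma_{abj}=0$ otherwise. A candidate with the largest sample mean in the first objective is never removed, so $\Oc$ stays nonempty.

\textbf{Audits.} The state assigns to every instance $\lambda$ the weight
\[
w(\lambda)=\begin{cases}
1&\text{if $\mu_a(\lambda)\preceq\mu_b(\lambda)$ for some pair $(a,b)$ flagged by $\sigma$},\\
\beta&\text{if there is no such pair and }\Os(\lambda)\not\subseteq\Oc,\\
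0&\text{otherwise.}
\end{cases}
\]
For an audit of size $\ell$, let $m=\lceil\sqrt\ell\rceil$, $\tau=\ell^{-1/5}$, $q=\lceil\log\ell\rceil$ and $\Gamma=(q+1)^{ND}$. Write $[P]$ for the image of a law $P$ when each coordinate is rounded down to a multiple of $1/q$. This is a law on a grid of at most $\Gamma$ points. Fix $\ell_0\ge3$, depending only on $|\A|$ and $D$, such that
\begin{equation}\label{eq:l0}
|\A|m\le\ell,\qquad\tau\log\ell\le1,\qquad2|\A|De^{-2m\tau^2}\log\ell\le1\qquad\text{for all }\ell\ge\ell_0.
\end{equation}
If $\ell<\ell_0$, the audit fails at once. Otherwise it has three steps.

\textit{1. Pilot.} Select each action $m$ times. Let $\tilde P_a$ be the empirical law of the rounded observations of $a$. Compute $\tilde\Delta_a$ from \eqref{eq:gap}, using the average of the $m$ reward vectors of each action. Let $g$ be the smallest $\tilde\Delta_a$ that exceeds $4B\tau$, or $g=B$ if there is none.

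\textit{2. Plan.} For integers $k=(k_a)_{a\in\A}$ and grid laws $(P_a)_{a\in\A}$, consider the condition
\begin{equation}\label{eq:test}
\sum_{a\in\A}k_a\KL(P_a\|[\lambda_a])\ge w(\lambda)\ell+|\A|\Gamma\log(1+\ell\log\ell)\quad\text{for all $\lambda$ with }w(\lambda)>0.
\end{equation}
Call $k$ \textit{admissible} if $\min_ak_a\ge m$, $\sum_ak_a\le\ell\log\ell$, $\sum_ak_a\tilde\Delta_a\le\kappa\ell/g$, and \eqref{eq:test} holds for every family with $\max_a\TV(P_a,\tilde P_a)\le2\tau$, where $\TV$ is the total variation distance. The audit fails if no $k$ is admissible. Otherwise choose an admissible $k$ that minimizes $\sum_ak_a\tilde\Delta_a$.

\textit{3. Test.} Select each $a$ another $k_a$ times. The audit passes if the empirical laws of these new rounded observations satisfy \eqref{eq:test}, and fails otherwise.

\section{Regret Analysis}

Our main result is the following theorem.

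\begin{thm}\label{thm:main}
Fix $\beta\in(0,1]$ and $\gamma\in(0,1)$. For every action set and every instance $\nu$, COMO-EA has the following properties.

(a) There is a universal constant $c$ such that, for all $T$,
\[
\E[\Reg(T)]\le c\Big(\frac{\kappa\log(2NDT)}{\gamma\Dmin}+N\Dmax\log(2L)\Big).
\]

(b) The coefficient of $\log T$ satisfies
\begin{equation}\label{eq:explicit}
\limsup_{T\to\infty}\frac{\E[\Reg(T)]}{\log T}\le C_\beta(\nu)\le\sum_{i\in\U}\max_{b:\,i\in S_b}\frac{\|b_\U\|_2^2}{2\Delta_b}\le\frac{a_{\max}^2|\U|L}{2\Dmin}.
\end{equation}

(c) We have $C_\beta(\nu)=0$ if and only if
\begin{equation}\label{eq:star}
\text{for every $b\notin\Os$ there is an $a\in\Os$ with }\mu_b\sprec\mu_a\text{ and }\mu_b^+\preceq\mu_a .
\end{equation}
In this case, which includes $\U=\emptyset$, we have $\sup_T\E[\Reg(T)]<\infty$.

(d) The algorithm is $(\beta,\gamma)$-fair. If no two distinct actions $a,b\in\Os$ satisfy $\mu_a\preceq\mu_b$, then also $T_a(T)=T/|\Os|+O(\log T\log\log T)$ almost surely for every $a\in\Os$.
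\end{thm}

\textit{Proof.} We first prove five lemmas. Besides the inequalities of Hoeffding and Pinsker, we use two standard facts.
\begin{itemize}
\item[(F1)] The empirical law of $k$ independent draws from a law $P'$ on at most $\Gamma$ points has at most $(k+1)^\Gamma$ possible values. It equals $P$ with probability at most $e^{-k\KL(P\|P')}$ \citep[Section 11.1]{cover}.
\item[(F2)] Every sequence of probability measures on a compact cube has a weakly convergent subsequence, and $\KL$ is jointly lower semicontinuous under weak convergence \citep{posner}.
\end{itemize}
A function of $x$ is \textit{negligible} if it is $O(x^{-r})$ for every $r$. The state at the start of iteration $s$ is \textit{correct} if $\Oc=\Os$ and, when $s>h$, also $\sigma=\sgn\phi$.

\begin{lemma}\label{lem:design}
Let $\A'\subseteq\A$ and $\V'\subseteq\bigcup_{a\in\A'}S_a$, and let $d_a>0$ and $v_i>0$. There is an $\eta\in[0,\infty)^{\A'}$ with at most $N+1$ nonzero entries such that, with $\eta(i)=\sum_{a:\,i\in S_a}\eta_a$,
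\[
\sum_{a\in\A'}d_a\eta_a=\sum_{i\in\V'}v_i,\qquad\sum_{i\in S_a\cap\V'}\frac{v_i}{\eta(i)}\le d_a\quad\text{for all }a\in\A'.
\]
\end{lemma}
\begin{proof}
The function $\sum_{i\in\V'}v_i\log\eta(i)-\sum_ad_a\eta_a$ attains its maximum over $\eta\ge0$ at a point where $\eta(i)>0$ for all $i\in\V'$. The first-order conditions are the stated inequalities, with equality when $\eta_a>0$. Multiplying them by $\eta_a$ and summing gives the identity. Carathéodory's theorem for cones reduces the support to $N+1$ actions while preserving all $\eta(i)$ and $\sum_ad_a\eta_a$.
\end{proof}

Taking $\A'=\Oc$, $\V'=\V$, $d_a=1$ and $v_i=1/|\V|$ gives \eqref{eq:pi}.

\begin{lemma}\label{lem:C}
The last two inequalities of \eqref{eq:explicit} hold, and $C_\beta(\nu)\le\kappa/(2\Dmin)$. Moreover, $C_\beta(\nu)=0$ if and only if \eqref{eq:star} holds.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:design} with $\A'=\A\setminus\Os$, $\V'=\U$, $d_a=\Delta_a$ and $v_i=\max_{b:\,i\in S_b}\|b_\U\|_2^2/(2\Delta_b)$. The resulting $\eta$ costs $\sum_{i\in\U}v_i$, so all the upper bounds follow once $\eta$ is shown to be feasible in \eqref{eq:C}.

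Let $\lambda\in\K$ and $I=\sum_a\eta_a\KL(\nu_a\|\lambda_a)$. For $x_i=\|\mu_i(\lambda)-\mu_i\|_\infty$, Pinsker's inequality gives $2x_i^2\le\KL(\nu_a\|\lambda_a)$ whenever $i\in S_a$. Hence $2\eta(i)x_i^2\le I$. By \eqref{eq:hidden} there is a $b\in\Os(\lambda)\setminus\Os$. The action that attains $\Delta_b$ in \eqref{eq:gap} keeps its mean under $\lambda$, but no longer super-dominates $b$. Thus $\Delta_b\le\sum_{i\in\U}b_ix_i$, and by the Cauchy--Schwarz inequality
\[
\Delta_b^2\le I\Big(\sum_{i\in S_b\cap\U}\frac{b_i^2}{2v_i}\Big)\Big(\sum_{i\in S_b\cap\U}\frac{v_i}{\eta(i)}\Big)\le I\Delta_b^2 .
\]
So $I\ge1\ge p(\lambda)$.

Any one constraint of \eqref{eq:C} has finite coefficients and bounds the cost away from zero. Hence $C_\beta(\nu)=0$ if and only if $\K=\emptyset$. Suppose $\K=\emptyset$ and $b\notin\Os$. Since $\nu^\theta$ is hidden, one fixed $a\in\Os$ satisfies $(1-\theta)\mu_b+\theta\mu_b^+\sprec\mu_a$ along a sequence $\theta\to1$. As $\mu_b\preceq\mu_b^+$, this gives \eqref{eq:star}.

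Conversely, assume \eqref{eq:star}. Let $\lambda$ be hidden, let $b\notin\Os$, and take $a$ as in \eqref{eq:star}. We have $\mu_b(\lambda)\preceq\mu_b^+\preceq\mu_a$. If the first relation is an equality in objective $j$, then the uncovered arms of $b$ have reward $1$ in that objective $\lambda$-almost surely. The same then holds under $\nu$, because $\nu_b\ll\lambda_b$, and so $\mu_b^{(j)}(\lambda)=\mu_b^{(j)}<\mu_a^{(j)}$. Therefore $\mu_b(\lambda)\sprec\mu_a$, and $\K=\emptyset$ by \eqref{eq:hidden}.
\end{proof}

A phase is \textit{accurate} if the sample mean of every arm $i\in\V$ is within $\sqrt{u/m_i}$ of its mean in every objective. Let $\epsilon_s=\sqrt{\kappa\max\{h,s\}/(\gamma n_s)}$ and $R=\sqrt{L+2|\A|}$.

\begin{lemma}\label{lem:phase}
(i) Given the past, phase $s$ is inaccurate with probability at most $e^{-u}$.

(ii) We have $\omega_b\le\min\{e^{h/4},R\}\,\epsilon_s$ for all $b\in\A$. If the phase is not plain, then $\omega_b\le\epsilon_s$ for all $b\in\Oc$.

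(iii) In an accurate phase, $\hat\sigma_{abj}\ne0$ implies $\hat\sigma_{abj}=\sgn\phi_{abj}$, and $\hat\sigma_{abj}=0$ implies $|\phi_{abj}|\le2(\omega_a+\omega_b)$. If $b$ attains $\Delta_a$ in \eqref{eq:gap} and $\hat\sigma$ does not flag $(a,b)$, then $\Delta_a\le2(\omega_a+\omega_b)$.
\end{lemma}
\begin{proof}
(i) The counts $m_i$ are fixed when the phase starts. Hoeffding's inequality gives the bound $2NDe^{-2u}\le e^{-u}$.

(ii) If the phase is not plain, then $m_i\ge\gamma n_s\pi(i)$. For $b\in\Oc$, \eqref{eq:pi} gives $\sum_{i\in S_b}b_i/\sqrt{\pi(i)}\le\|b\|_2\sqrt N\le\sqrt\kappa$, so $\omega_b\le\epsilon_s$. For any $b$, the bound $\pi(i)\ge1/N$ and \eqref{eq:scales} give $\omega_b\le\sqrt L\,\epsilon_s$, and $L\le e^{h/2}$. A plain phase occurs only when $2|\A|\le e^{h/2}$. Then $n_s\ge|\A|$, so $m_i\ge n_s/(2|\A|)$ and $\omega_b\le\sqrt{2|\A|}\,\epsilon_s$.

(iii) The first two claims follow from $|\hat\phi_{abj}-\phi_{abj}|\le\omega_a+\omega_b$. For the last, take $j$ with $\hat\sigma_{abj}\le0$ and use $\Delta_a\le\mu_b^{(j)}-\mu_a^{(j)}\le\phi_{abj}$.
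\end{proof}

A cycle is \textit{faulty} if one of its first $h$ phases is inaccurate. Given the history before the cycle, this has probability at most $he^{-h}\le2^{1-h}$. A cycle that is not faulty never removes an action of $\Os$.

\begin{lemma}\label{lem:audit}
Given the past, an audit of size $\ell$ has the following properties.

(i) It passes with probability at most $e^{-w(\nu)\ell}$.

(ii) It lasts at most $2\ell\log\ell$ steps, and its expected regret is at most $6\kappa\ell/\Dmin$.

(iii) If the state is correct, its failure probability is negligible in $\ell$, and its expected regret is at most $(C_\beta(\nu)+o(1))\ell$ as $\ell\to\infty$.
\end{lemma}
\begin{proof}
(i) Assume $w(\nu)>0$ and condition on the pilot. There are at most $(1+\ell\log\ell)^{|\A|\Gamma}$ possible families of empirical laws. Apply (F1), and \eqref{eq:test} with $\lambda=\nu$, to each family that passes, and sum.

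(ii) By \eqref{eq:l0}, the pilot lasts at most $\ell$ steps, which gives the bound on the length. The pilot costs at most $B\ell$. Let $\mathcal E$ be the event that all its average action rewards are within $B\tau$ of their means in all objectives. Then $\Pr(\mathcal E^c)\le2|\A|De^{-2m\tau^2}$, so the test step contributes at most $B\ell$ in expectation on $\mathcal E^c$.

On $\mathcal E$ we have $|\tilde\Delta_a-\Delta_a|\le2B\tau$. Thus $\tilde\Delta_a>4B\tau$ implies $\Dmin\le\Delta_a\le\frac32\tilde\Delta_a$, and so $g\ge\frac23\Dmin$. The test step then costs at most $\frac32\kappa\ell/\Dmin+2B\ell$. The claim follows from $B\le\kappa/\Dmin$.

(iii) If $\Os=\A$, the correct state is conclusive and is never audited, so assume $\Os\ne\A$. There is only one correct frozen state, hence $w$ is a fixed function. Means and gaps are weakly continuous in $\lambda$, and $\Os(\lambda)\not\subseteq\Oc$ says that some $b\notin\Oc$ has gap zero. So the sets $\{w\ge\beta\}$ and $\{w=1\}$ are closed, and $w$ is upper semicontinuous.

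\textit{Step 1: every $\eta$ that is feasible in \eqref{eq:C} satisfies}
\begin{equation}\label{eq:step1}
\sum_{a\notin\Os}\eta_a\KL(\nu_a\|\lambda_a)\ge w(\lambda)\quad\textit{for all hidden }\lambda.
\end{equation}
Suppose that $\mu_a(\lambda)\preceq\mu_b(\lambda)$ for a flagged pair $(a,b)$. Correctness gives $\mu_a\sprec\mu_b^+$. By \eqref{eq:mix}, $b$ super-dominates $a$ under $\lambda^\theta$, so $\lambda^\theta\in\K$ and $p(\lambda^\theta)=1$. Letting $\theta\to0$ in \eqref{eq:mix} gives \eqref{eq:step1}. In the only other case with $w(\lambda)>0$, we have $\lambda\in\K$ and $p(\lambda)\ge\beta=w(\lambda)$.

\textit{Step 2: for every $\varepsilon>0$ there is an $\eta'\in(0,\infty)^\A$ with $\sum_a\eta_a'\Delta_a\le C_\beta(\nu)+\varepsilon$ and}
\begin{equation}\label{eq:step2}
\sum_{a\in\A}\eta_a'\KL(\nu_a\|\lambda_a)>w(\lambda)\quad\textit{for all $\lambda$ with }w(\lambda)>0.
\end{equation}
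Take a feasible $\eta$ of cost at most $C_\beta(\nu)+\varepsilon/2$. Put $\eta_a'=(1+\delta)\eta_a+\delta$ for $a\notin\Os$, with $\delta>0$ small enough for the cost bound. Put $\eta_a'=n$ for $a\in\Os$.

Suppose that for every integer $n$ some $\lambda^{(n)}$ violates \eqref{eq:step2}, and let $\lambda$ be a weak subsequential limit. Then $w(\lambda)\ge\beta$. For $a\in\Os$ we have $\KL(\nu_a\|\lambda_a^{(n)})\le1/n$, so $\lambda_a=\nu_a$ by (F2). By (F2) and the semicontinuity of $w$, also $\sum_{a\notin\Os}\eta_a'\KL(\nu_a\|\lambda_a)\le w(\lambda)$. Hence $\lambda$ is hidden, and \eqref{eq:step1} gives $(1+\delta)w(\lambda)\le w(\lambda)$, a contradiction.

\textit{Step 3: for all large $\ell$, the counts $k_a'=\lceil\eta_a'\ell\rceil$ satisfy \eqref{eq:test} for every family with $\max_a\TV(P_a,[\nu_a])\le3\tau$.}
Otherwise there are violating $P^{(\ell)}$ and $\lambda^{(\ell)}$ along a sequence $\ell\to\infty$. We may assume that $\lambda^{(\ell)}\to\lambda$ weakly, and then $w(\lambda)\ge\beta$. Rounding moves each coordinate by at most $1/q\to0$. Thus $P_a^{(\ell)}\to\nu_a$ and $[\lambda_a^{(\ell)}]\to\lambda_a$ weakly. The last term of \eqref{eq:test} is polylogarithmic in $\ell$. Dividing the violated inequality by $\ell$ and applying (F2) gives $\sum_a\eta_a'\KL(\nu_a\|\lambda_a)\le w(\lambda)$, which contradicts \eqref{eq:step2}.

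\textit{Step 4: conclusion.} Take $\varepsilon<\kappa/(2\Dmin)$. By Hoeffding's inequality and a union bound over subsets of the grid, an empirical law of at least $m$ rounded observations is farther than $\tau$ from $[\nu_a]$ with probability at most $2^\Gamma e^{-2\ell^{1/10}}$. This is negligible, and so is $\Pr(\mathcal E^c)$. Events of negligible probability contribute $o(1)$ to the expected regret, by the bound on the length.

Suppose that $\ell$ is large, $\mathcal E$ holds and $\max_a\TV(\tilde P_a,[\nu_a])\le\tau$. Then $g\le\Dmin+2B\tau$ and
\[
\sum_ak_a'\tilde\Delta_a\le(C_\beta(\nu)+\varepsilon+o(1))\ell\le\kappa\ell/g,
\]
by Lemma~\ref{lem:C}. Since each $k_a'$ is of order $\ell$, Step 3 shows that $k'$ is admissible. The chosen $k$ has no larger estimated cost, so its true cost is at most $(C_\beta(\nu)+\varepsilon+o(1))\ell+2B\tau\ell\log\ell$, where the last term is $o(\ell)$. Outside a further event of negligible probability, the new empirical laws are within $2\tau$ of the pilot laws. The audit then passes, because $k$ is admissible. Since $\varepsilon$ was arbitrarily small, (iii) follows.
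\end{proof}

If a frozen state is never conclusive, the sizes of its audits are determined by $h$, and those up to iteration $s$ sum to at least $c_s$. By Lemma~\ref{lem:audit}(i), given such a state,
\begin{equation}\label{eq:credit}
\Pr(\text{the cycle runs phase }s)\le e^{-w(\nu)c_s}\qquad\text{for }s>h.
\end{equation}

Let $\delta_0$ be the smallest nonzero value of $|\phi_{abj}|$ over all $\Oc,a,b,j$, or $1$ if there is none. Note that $\delta_0\le\Dmin$. Choose $s_0\ge2+2\log(2|\A|)$ such that
\begin{equation}\label{eq:s0}
4R\max\{\epsilon_{s-1},\epsilon_s\}<\delta_0\quad\text{whenever $s\ge s_0$ and }h\le s^2 .
\end{equation}
For such $s$ and $h$, an accurate phase $s-1$ or $s$ returns exactly $\sgn\phi$, by Lemma~\ref{lem:phase}.

\begin{lemma}\label{lem:wrong}
Let $s\ge s_0$ and $h\le s^2$. The probability that a cycle of level $h$ occurs and starts iteration $s$ in an incorrect state is at most $4\cdot2^{-\beta s}$.
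\end{lemma}
\begin{proof}
Each level occurs at most once, so we may condition on the history before the cycle. Let $s\le h+1$. If the cycle is not faulty, then $\Os\subseteq\Oc$ and phase $s-1$ returns $\sgn\phi$. Every suboptimal candidate is then flagged by a member of $\Os$, so either it is removed or the cycle ends. Hence the probability is at most $2^{1-h}\le4\cdot2^{-s}$.

Let $s>h+1$. Phase $s-1$ must have returned $\sigma$. So if $\sigma\ne\sgn\phi$, that phase was inaccurate, which has probability at most $e^{-(s-1)}$. If $\sigma=\sgn\phi$ and $\Os\subseteq\Oc$, then $\Oc=\Os$, because no pair in $\Oc\times\Oc$ is flagged. If $\sigma=\sgn\phi$ and $\Os\not\subseteq\Oc$, then the state is never conclusive and $w(\nu)\ge\beta$. By \eqref{eq:credit}, phase $s-1$ is then run with probability at most $2^{-\beta(s-1)}$. Adding the two probabilities gives the claim.
\end{proof}

We now turn to the four parts of the theorem. An iteration that starts by time $T$ has index $s\le s_T:=\lfloor\log_2T\rfloor+1$ and level $h\le h_T:=\max\{h_1,2s_T\}=O(\log(2NDT))$. Successive levels at least double, so those started by time $T$ sum to at most $2h_T$. Each index $s$ is frozen in at most one cycle. An audit in iteration $s$ has size at least $\sqrt s$, and the sizes in one cycle up to iteration $s$ sum to at most $c_s+\sqrt s\le3s$. Hence the sizes of all audits started by time $T$ sum to at most $6s_T$.

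\textbf{Part (a).} By Lemma~\ref{lem:audit}(ii), the audits cost at most $36\kappa s_T/\Dmin$ in expectation.

For the phases we use the following summation. Consider phases with distinct indices $s\ge2$ in which all candidates have gap at most $4\sqrt{y/n_{s-1}}$, for a fixed $y$. Phase $s$ costs at most $24\sqrt{yn_{s-1}}$, and it costs nothing unless $n_{s-1}\le16y/\Dmin^2$. Summing a geometric series with ratio $\sqrt2$, their total cost is at most
\begin{equation}\label{eq:sum}
336\,y/\Dmin .
\end{equation}

Consider the first $h$ phases of a cycle. Phase $1$ costs at most $6N\Dmax$. If the cycle is not faulty, the candidates of phase $s\in\{2,\ldots,h\}$ have gap at most $4\epsilon_{s-1}$ by Lemma~\ref{lem:phase}, so \eqref{eq:sum} applies with $y=\kappa h/\gamma$. The faulty case contributes at most $2^{1-h}\cdot6N2^h\Dmax$. Given the past, these phases therefore have expected cost at most
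\begin{equation}\label{eq:learn}
336\,\kappa h/(\gamma\Dmin)+18N\Dmax .
\end{equation}
At most $\log_2L$ cycles have $h<L$, and for $h\ge L$ we have $N\Dmax\le\kappa h/\Dmin$ by \eqref{eq:scales}. So the sum of \eqref{eq:learn} over the cycles started by time $T$ is of the order claimed in (a).

Next consider a phase $s>h$. It is run only if phase $s-1$ returned $\sigma$. We assign it to the first of the following cases that applies.

\textit{Case 1: phase $s-1$ was inaccurate.} The expected cost over all cycles is at most
\[
\sum_h\sum_{s>h}3N2^s\Dmax\,e^{-(s-1)}=O(N\Dmax).
\]

\textit{Case 2: $\sigma$ flags a pair $(a,b)$ with $\mu_a\preceq\mu_b$.} The state is never conclusive and $w(\nu)=1$. By \eqref{eq:credit}, the expected cost in one cycle is at most $\sum_{s>h}3N\Dmax/s^2\le3N\Dmax/h$. Since the levels double, the total is at most $3N\Dmax$.

\textit{Case 3: the cycle is not faulty.} Then $\Os\subseteq\Oc$. If $\sigma$ is separated, the accuracy of phase $h$ shows that no candidate super-dominates another, so $\Oc=\Os$ and there is no cost. Otherwise phase $s-1$ was not plain, and all candidates have gap at most $4\epsilon_{s-1}$ by Lemma~\ref{lem:phase}. Frozen indices are distinct, so by \eqref{eq:sum} the total over all cycles is at most $336\kappa h_T/(\gamma\Dmin)$.

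\textit{Case 4: the cycle is faulty.} If $b$ attains the gap of a candidate $a$, then $\mu_a\preceq\mu_b$. Since Case 2 does not apply, $(a,b)$ is not flagged. Lemma~\ref{lem:phase} gives $\Delta_a\le4\min\{e^{h/4},R\}\epsilon_{s-1}$. By \eqref{eq:sum}, the expected total is at most
\[
\sum_hhe^{-h}\cdot\frac{336\,e^{h/2}\kappa h_T}{\gamma\Dmin}=O\Big(\frac{\kappa h_T}{\gamma\Dmin}\Big).
\]
All constants above are universal, which proves (a).

\textbf{Part (b).} Let $W$ be the sum of the levels of all cycles over the infinite horizon. Suppose that a cycle ends in iteration $s\ge s_0$, so that $h\le s$. Then it started that iteration in an incorrect state, or an audit of the correct state failed, or phase $s$ was inaccurate. By Lemmas~\ref{lem:wrong}, \ref{lem:audit}(iii) and \ref{lem:phase}(i), for each level this has probability at most $\psi(s)$, where $\psi$ is negligible and does not depend on $h$. The next level is $2s$. Setting $\psi(s)=1$ for $s<s_0$, we obtain
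\begin{equation}\label{eq:W}
\E[W]\le h_1+\sum_s2s^2\psi(s)<\infty .
\end{equation}

We claim that the phases have finite total expected regret. For the first $h$ phases of the cycles this follows from \eqref{eq:learn} and \eqref{eq:W}. The bounds in Cases 1 and 2 do not depend on $T$. In Cases 3 and 4, a phase with $s\ge s_0$ costs nothing, by \eqref{eq:s0}.

Audits of incorrect states also have finite total expected regret. Fewer than $s_0$ audits, each of size at most $3s_0$, occur at indices $s<s_0$. The others contribute at most $\sum_ss\cdot4\cdot2^{-\beta s}\cdot18\kappa s/\Dmin$, by Lemmas~\ref{lem:wrong} and \ref{lem:audit}(ii).

It remains to count the audits of the correct state. Fix $\varepsilon>0$. Beyond a fixed index, each has conditional expected regret at most $(C_\beta(\nu)+\varepsilon)\ell$, and the earlier ones contribute a constant. The audit sizes in a finished cycle sum to at most $3/2$ times the next level. So the sizes of the audits started by time $T$ sum to at most $\frac32W+c_{s_T}+\sqrt{s_T}$, whose expectation is $(1+o(1))\log T$. This proves the first inequality of \eqref{eq:explicit}, and Lemma~\ref{lem:C} gives the others.

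\textbf{Part (c).} The equivalence is in Lemma~\ref{lem:C}. Assume \eqref{eq:star}. By the proof of (b), we need only bound the audits of the correct state. Call the history \textit{complete} if a value $X_i^{(j)}<1$ has been observed for every $(i,j)$ with $\mu_i^{(j)}<1$.

Once the history is complete, the correct state is conclusive. Indeed, a flagged pair $(a',b)$ would have $\mu_{a'}\sprec\mu_b^+$ and $b\notin\Os$, so the action $a$ of \eqref{eq:star} would super-dominate $a'\in\Os$. Also, for $a$ and $b$ as in \eqref{eq:star} we have $\phi_{abj}\le0$, and equality forces $\mu_i^{(j)}<1$ for some uncovered arm $i$ of $b$.

The first audit of a cycle has size at most $3(h+1)$, so these audits have finite total expected cost by \eqref{eq:W} and Lemma~\ref{lem:audit}(ii). Any other audit of the correct state follows a passed audit, at some index $s$, whose pilot left the history incomplete. That pilot observed every arm at least $s^{1/4}$ times. So this event has probability at most $ND\rho^{s^{1/4}}$, where $\rho<1$ bounds $\Pr(X_i^{(j)}=1)$ over the pairs with $\mu_i^{(j)}<1$. Since $c_{4s}>c_s+\sqrt s$, the following audit has index at most $4s$ and size at most $12s$. As $\sum_ss\rho^{s^{1/4}}<\infty$, Lemma~\ref{lem:audit}(ii) gives (c).

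\textbf{Part (d).} Only $O(\log^2T)$ pairs $(h,s)$ can start by time $T$. Call a phase \textit{long} if $n_s\ge T/\log^3T$. The other phases take $O(T/\log T)$ steps, and the audits take $O(\log T\log\log T)$ steps. For large $T$, every long phase has $s\ge s_0$ and $h\le s^2$. By Lemma~\ref{lem:wrong}, all long phases have $\Oc=\Os$, except with probability
\[
O(\log^2T)\,(N\log^3T/T)^\beta=T^{-\beta+o(1)} .
\]
The round-robin steps of a phase come first, so they make up at least $(t-N-1)/(1+\gamma)$ of its first $t$ steps. Outside the exceptional event, every $a\in\Os$ therefore has
\[
T_a(T)\ge\frac{(1-o(1))T}{(1+\gamma)|\Os|}\ge\frac{(1-\gamma)T}{|\Os|}
\]
for large $T$, where the $o(1)$ term is deterministic.

By \eqref{eq:W} there is almost surely a last cycle, and by Lemma~\ref{lem:wrong} its frozen state is almost surely correct. Under the hypothesis in (d) the correct table is separated, so all its frozen phases are plain. Each of them treats the actions of $\Os$ equally up to one selection. The bound on the total length of the audits now gives the last claim. \hfill$\square$

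Theorem~\ref{thm:main} shows that the coefficient of $\log T$ is controlled by the uncovered arms. Even the last bound in \eqref{eq:explicit} is smaller than the coefficient in \eqref{eq:old} by the factor $8L(L+1)(N/|\U|)(\Dmax/\Dmin)$.

\section{Lower Bounds}

The next theorem shows that Theorem~\ref{thm:main} is sharp in three respects.

\begin{thm}\label{thm:lower}
(a) Every consistent $(\beta,\gamma)$-fair algorithm satisfies $\liminf_T\E[\Reg(T)]/\log T\ge C_\beta(\nu)$ on every instance.

(b) Let $N/L\ge2$ be an integer and let $\varepsilon>0$. There are a binary action set and an instance with $|\U|=N-L$ on which every consistent algorithm, fair or not, satisfies
\[
\liminf_T\frac{\E[\Reg(T)]}{\log T}\ge(1-\varepsilon)\frac{|\U|L}{2\Dmin}.
\]

(c) Let $L\ge2$, $N=3L$ and $\gamma\le1/4$. There is a binary action set such that, for every $(\beta,\gamma)$-fair algorithm and all large $T$, some instance has
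\[
\E[\Reg(T)]\ge\frac{\beta NL\log T}{120\,(\gamma+2^{-L})\,\Dmin}.
\]
\end{thm}

\begin{proof}
We use the standard change of measure \citep[see][]{gms}. The divergence between the laws of the first $T$ steps under $\nu$ and $\lambda$ is $\sum_a\E_\nu[T_a(T)]\KL(\nu_a\|\lambda_a)$. Moreover, for any laws $P,P'$ and any event $E$,
\begin{equation}\label{eq:com}
\KL(P\|P')\ge P(E)\log(1/P'(E))-\log2 .
\end{equation}

(a) Let $\lambda\in\K$ and $x=(1-\gamma)/|\A|$. If there is an $a\in\Os\setminus\Os(\lambda)$, take $E=\{T_a(T)\ge xT\}$. Fairness gives $\Pr_\nu(E)\to1$, while consistency and Markov's inequality give $\Pr_\lambda(E)\le T^{-1+o(1)}$. Otherwise take $b\in\Os(\lambda)\setminus\Os$ and $E=\{T_b(T)<xT\}$. Now consistency gives $\Pr_\nu(E)\to1$, and fairness gives $\Pr_\lambda(E)\le T^{-\beta+o(1)}$. In both cases
\[
\sum_{a\notin\Os}\E_\nu[T_a(T)]\KL(\nu_a\|\lambda_a)\ge(p(\lambda)-o(1))\log T .
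\]
If the lower limit of $\E[\Reg(T)]/\log T$ is finite, pass to a subsequence that attains it and along which $\E_\nu[T_a(T)]/\log T$ converges for all $a\notin\Os$. The limit vector is feasible in \eqref{eq:C}.

(b) Let the actions be $N/L$ disjoint blocks of $L$ arms. In each block, all rewards equal one Bernoulli variable, independently across blocks. Its mean is $1/2$ in the first block and $1/2-\delta$ in the others, so $\Dmin=L\delta$. Raising one of the other means above $1/2$ removes the first action from the SPF. Since $|\Os|=1$, the first case of (a) needs only consistency. Hence the lower limit is at least
\[
\frac{(N/L-1)L\delta}{\KL(\mathrm{Ber}(1/2-\delta)\,\|\,\mathrm{Ber}(1/2))}.
\]
The denominator is $(2+o(1))\delta^2$ as $\delta\to0$, which gives the claim.

(c) The actions are all $L$-subsets of the first $2L$ arms, together with the set $b$ of the last $L$ arms. Thus $|\A|\ge2^L$. All rewards of the first $2L$ arms equal $1/2$. All rewards of the last $L$ arms equal one variable $Y\sim\mathrm{Ber}(1/2+\delta)$. Let $x=\gamma+2^{-L}\le1/2$ and $E=\{T_b(T)>xT\}$.

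For $\delta=0$ we have $\Os=\A$. If every other action is selected at least $(1-\gamma)T/|\A|$ times, then $T_b(T)\le xT$. So $\Pr_0(E)\le T^{-\beta+o(1)}$.

Now take $\delta=\sqrt{\beta\log T/(10xT)}$. The event $E$ is determined by the learner's internal randomness and the first $\lfloor xT\rfloor$ observed values of $Y$. The divergence of their law from their law at $\delta=0$ is at most $4\delta^2xT=0.4\beta\log T$. By \eqref{eq:com}, $\Pr_\delta(E)\le1/2$ for large $T$. All actions other than $b$ have gap $\Dmin=L\delta$, so the expected regret is at least $L\delta T/4=\beta L^2\log T/(40x\Dmin)$.
\end{proof}

Together, the two theorems give $\E[\Reg(T)]/\log T\to C_\beta(\nu)$ for COMO-EA. They also show that a consistent fair algorithm can have bounded regret exactly on the instances that satisfy \eqref{eq:star}.

\begin{remark*}
The two fairness parameters have different costs. The slack $\gamma$ does not affect the asymptotic constant. By Theorem~\ref{thm:lower}(c), however, an algorithm that is $(\beta,\gamma)$-fair for every $\gamma>0$ has worst-case regret exponential in $L$, in units of $\log T/\Dmin$. The exponent $\beta$ does affect the constant. For example, take three single-arm actions with deterministic rewards $(1,\frac12)$, $(\frac12,1)$ and $(0,0)$. No hidden instance removes either of the first two from the SPF. The third enters exactly when both of its means reach $\frac12$, and the least divergence that allows this is $\log2$. Hence $C_\beta=\beta/(2\log2)$.
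\end{remark*}

\section{Applications of COMO-MAB}

The three applications of \citet{oner} have binary actions and $D=2$. In each of them COMO-EA is fair, and the corollaries below follow from Theorem~\ref{thm:main}.

\subsection{Multi-User Communication}
A base station gives each of $M$ users its own channel out of $Q$, and one of $H$ rates. The objectives are reliability and throughput. Here $N=MQH$ and $L=M$, and $\U$ consists of the user--channel--rate triples that no SPF allocation uses.
\begin{corollary}
For multi-user communication, $\E[\Reg(T)]\le\big(M|\U|/(2\Dmin)+o(1)\big)\log T$.
\end{corollary}
The coefficient is at most $M^2QH/(2\Dmin)$, while \eqref{eq:old} gives $4M^3(M+1)QH\Dmax/\Dmin^2$.

\subsection{Recommender System}
The system recommends $K$ of $N$ items, and each item is scored by the average and the variance of its ratings. A bundle that maximizes a convex combination of the objectives lies in the SPF.
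\begin{corollary}
For the recommender system, $\E[\Reg(T)]\le\big(K|\U|/(2\Dmin)+o(1)\big)\log T$. The expected regret is bounded if every item is among the $K$ best for some convex combination of the objectives.
\end{corollary}

\subsection{Network Routing}
The arms are links, with delay and energy rewards normalized to $[0,1]$. The actions are source--destination paths of at most $L$ links.
\begin{corollary}
For network routing, $\E[\Reg(T)]\le\big(L|\U|/(2\Dmin)+o(1)\big)\log T$. The expected regret is bounded if every link lies on an SPF path, however many paths are suboptimal.
\end{corollary}

\section{Conclusion}
We determined the exact logarithmic regret of fair learning in COMO-MAB, characterized the instances with bounded regret, and attained both with one algorithm that also has a finite-time guarantee. The instance-wise optimality holds among consistent fair algorithms for the full model. A learner that abandons fairness, or knows more about the rewards, may pay less on particular instances. Our results are statistical: COMO-EA enumerates the actions, its audits are not computationally efficient, and the horizon at which the asymptotic constant takes effect can be very large.

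\end{document}
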